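# A Short Proof of Strong Convergence of a Hybrid Extragradient-like Method for Continuous Asymptotically Nonexpansive Mappings in the Intermediate Sense

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a closed convex set in a real Hilbert space $H$. Suppose that $A:C\to H$ is monotone and Lipschitz continuous, that $S:C\to C$ is continuous and asymptotically nonexpansive in the intermediate sense, and that the fixed points of $S$ solving the variational inequality for $A$ form a nonempty bounded set. We give a short, self-contained proof that the hybrid extragradient-like iteration of Naraghirad, Wong and Yao converges strongly to the point of this set nearest to the starting point. Their conditions on the parameters suffice, and the step sizes may be larger. The proof uses neither their assumption that $S$ is uniformly continuous nor their summability assumption.

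**Keywords:** Hybrid projection method; Extragradient method; Asymptotically nonexpansive mapping in the intermediate sense; Variational inequality; Strong convergence.

**AMS subject classifications.** 47H05, 47H09, 47J25.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. We consider a mapping $A:C\to H$ that is *monotone* and *$k$-Lipschitz continuous* for some $k>0$:

$$\langle Ax-Ay,x-y\rangle\ge0,\qquad \|Ax-Ay\|\le k\|x-y\|,\qquad \forall x,y\in C.$$

The solution set of its variational inequality is

$$VI(C,A)=\{u\in C:\langle Au,x-u\rangle\ge0\ \text{ for all }x\in C\}.$$

For $S:C\to C$, we write $F(S)$ for the fixed point set. In the terminology of [16], $S$ is *asymptotically nonexpansive in the intermediate sense* when

$$\|S^nx-S^ny\|^2\le(1+\gamma_n)\|x-y\|^2+c_n,\qquad\forall x,y\in C,\ n\ge0, \tag{1}$$

for some nonnegative sequences $\gamma_n\to0$ and $c_n\to0$. Here $S^0$ is the identity, so the case $n=0$ is no restriction.

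Nadezhkina and Takahashi [11] approximated points of $F(S)\cap VI(C,A)$, for nonexpansive $S$, by combining Korpelevich's extragradient step [8] with the hybrid projection method. Ceng, Hadjisavvas and Wong [4] treated a relaxed scheme, and Ceng, Sahu and Yao [5] proved weak convergence for uniformly continuous mappings satisfying (1). For the latter class, Naraghirad, Wong and Yao [12, Theorem 1] obtained strong convergence of the iteration (4) below. Related results of Ge [6] also assume uniform continuity.

The proof in [12] begins with a long chain of estimates. It then uses [16, Lemma 2.7] and uniform continuity to show that $x_n-S^mx_n\to0$ for every $m$. Its last two steps, the identification of the weak cluster points and the strong convergence, are referred to [5] and [4].

This note proves the whole theorem, under weaker hypotheses, from Banach's contraction principle and elementary Hilbert space facts. There are three simplifications.

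- One inequality, the sum of two projection inequalities, replaces the chain of estimates. It both controls the residuals and yields the variational inequality in the limit.
- We apply $S^m$ to $S^nt_n$, where $t_n$ is the extragradient point, instead of to $x_n$. The result $S^{n+m}t_n$ involves a high power of $S$, which (1) controls directly. The lemma from [16] and uniform continuity are then unnecessary.
- A single weak cluster point gives strong convergence of the whole sequence, with no need to prove first that $F(S)\cap VI(C,A)$ is closed and convex.

We also verify that the implicit equation in (4) is solvable and that its solutions stay bounded. This needs an argument, since the equation need not define a contraction when $\mu$ is small.

Several ingredients are classical. Step 1 uses the contraction argument of Lions and Stampacchia [9]. Adding two projection inequalities is the standard way to analyze the explicit extragradient method [8, 13]. Steps 3 and 6 follow Haugazeau's method [7, 2]; see [1, Proposition 2.1] for a concise version. Step 5 uses Minty's device [10] and the Hilbert space identity behind Opial's lemma [14], as does the demiclosedness principle in [16]. Comparing iterates with shifted indices goes back at least to Schu [17]. Uniform continuity has been avoided before for methods that project onto *nested* sets [3, 15], where strong convergence is available before the limit is identified. The sets in (4) need not be nested.

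## 2. Strong convergence

We write $P_Dx$ for the point of a set $D$ nearest to $x$, when there is exactly one. For nonempty closed convex $D$, the mapping $P_D$ is defined on all of $H$ and is nonexpansive, and a point $p\in D$ equals $P_Dx$ if and only if

$$\langle x-p,u-p\rangle\le0,\qquad\forall u\in D. \tag{2}$$

In particular, if $p=P_C(x-h)$ and $u\in C$, then

$$2\langle h,p-u\rangle\le2\langle x-p,p-u\rangle=\|x-u\|^2-\|x-p\|^2-\|p-u\|^2. \tag{3}$$

**Theorem 1.** *Let $A:C\to H$ be monotone and $k$-Lipschitz continuous, and let $S:C\to C$ be continuous and satisfy (1) with nonnegative sequences $\gamma_n\to0$ and $c_n\to0$. Suppose that $F=F(S)\cap VI(C,A)$ is nonempty and bounded, and that*

(i) *$0<\mu\le1$ and $0<a\le b<1/(k\mu)$;*

(ii) *$a\le\lambda_n\le b$, $\ \alpha_n,\beta_n\ge0$, $\ \alpha_n+\beta_n\le1$ and $0<\delta_n\le1$ for all $n\ge0$;*

(iii) *$\alpha_n\to0$, $\ \liminf_n\beta_n>0$ and $\delta_n\to1$.*

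*Put*

$$
\begin{aligned}
\Delta_n&=\sup\{\|x_n-u\|:u\in F\},\\
d_n&=2b(1-\mu)\alpha_n\Delta_n,\\
w_n&=b^2\mu\alpha_n+4b^2\mu^2\beta_n(1-\delta_n)(1+\gamma_n),\\
v_n&=b^2(1-\mu)\alpha_n+4b^2(1-\mu)^2\beta_n(1-\delta_n)(1+\gamma_n),\\
\vartheta_n&=\beta_n\gamma_n\Delta_n^2+\beta_nc_n,\\
\varepsilon_n&=d_n\|Ay_n\|+w_n\|Ax_n\|^2+v_n\|Ay_n\|^2+\vartheta_n .
\end{aligned}
$$

*Then, for every $x_0\in C$, the iteration*

$$
\begin{cases}
y_n=(1-\delta_n)x_n+\delta_nP_C(x_n-\lambda_n\mu Ax_n-\lambda_n(1-\mu)Ay_n),\\
z_n=(1-\alpha_n-\beta_n)x_n+\alpha_ny_n+\beta_nS^nP_C(x_n-\lambda_nAy_n),\\
C_n=\{z\in C:\|z_n-z\|^2\le\|x_n-z\|^2+\varepsilon_n\},\\
Q_n=\{z\in C:\langle x_n-z,x_0-x_n\rangle\ge0\},\\
x_{n+1}=P_{C_n\cap Q_n}x_0
\end{cases} \tag{4}
$$

*is well defined, the point $P_Fx_0$ exists, and $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ all converge strongly to it.*

Theorem 1 of [12] is the special case in which $S$ is uniformly continuous, $\sum\gamma_n<\infty$, $\delta_n>3/4$ and $a<b<3/(8k\mu)$.

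*Proof.* Let $\kappa=bk\mu<1$, and write

$$
\begin{gathered}
g_n=\lambda_n\mu Ax_n+\lambda_n(1-\mu)Ay_n,\qquad p_n=P_C(x_n-g_n),\\
t_n=P_C(x_n-\lambda_nAy_n),\qquad \rho_n=\|x_n-p_n\|^2+\|p_n-t_n\|^2 .
\end{gathered}
$$

Thus $y_n=(1-\delta_n)x_n+\delta_np_n$. In Steps 1 and 2 we fix $n$, assume that $x=x_n\in C$ is given, and omit the subscript $n$.

**Step 1.** *The first equation in (4) has exactly one solution $y\in C$, and $\|x-p\|\le b\|Ax\|$.*

Define $B:C\to H$ by

$$B\xi=\xi-x+\lambda\mu Ax+\lambda(1-\mu)A((1-\delta)x+\delta\xi).$$

The solutions are the points $y=(1-\delta)x+\delta p$ with $p=P_C(p-Bp)$. By (2), this condition means that $p\in VI(C,B)$.

The mapping $B$ is Lipschitz with constant $L=1+bk$. Since $A$ is monotone, $\langle B\xi-B\eta,\xi-\eta\rangle\ge\|\xi-\eta\|^2$. Expanding the square shows that $\xi\mapsto P_C(\xi-L^{-2}B\xi)$ is a contraction of $C$ with constant $(1-L^{-2})^{1/2}$. By (2), its fixed point set is $VI(C,B)$, so $p$ exists and is unique. Finally,

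$$\|x-p\|^2\le\langle Bx-Bp,x-p\rangle\le\langle Bx,x-p\rangle=\lambda\langle Ax,x-p\rangle,$$

which gives the bound.

**Step 2.** *The following inequalities hold:*

(a) $\|t-u\|^2+2\lambda\langle Au,y-u\rangle+(1-\kappa)\rho\le\|x-u\|^2+2(1-\delta)\|g\|^2$ *for all $u\in C$;*

(b) $\|z_n-u\|^2+\beta(1-\kappa)\rho\le\|x-u\|^2+\varepsilon$ *for all $u\in F$.*

Apply (3) to $t$ with test point $u$, and to $p$ with test point $t$. The sum is

$$2\lambda\langle Ay,t-u\rangle+2\langle g,p-t\rangle\le\|x-u\|^2-\|t-u\|^2-\rho .$$

Since $\lambda Ay-g=\lambda\mu(Ay-Ax)$ and $p-y=(1-\delta)(p-x)$, the left side equals

$$2\lambda\langle Ay,y-u\rangle+2(1-\delta)\langle g,p-x\rangle+2\lambda\mu\langle Ay-Ax,t-y\rangle .$$

The first term is at least $2\lambda\langle Au,y-u\rangle$, by monotonicity. The second is at least $-2(1-\delta)\|g\|^2$, because $\|p-x\|\le\|g\|$. The third is at least $-\kappa\rho$, because, with $r=\|x-p\|$ and $\sigma=\|p-t\|$,

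$$2\|y-x\|\,\|t-y\|\le2\delta r\big((1-\delta)r+\sigma\big)\le(2\delta-\delta^2)r^2+\sigma^2\le\rho .$$

This proves (a).

Now let $u\in F$. Then $\langle Au,y-u\rangle\ge0$, so this term may be dropped from (a). Also $\langle Ax,x-u\rangle\ge\langle Au,x-u\rangle\ge0$, and hence

$$\|p-u\|^2\le\|x-g-u\|^2\le\|x-u\|^2+2b(1-\mu)\Delta\|Ay\|+\|g\|^2 .$$

The last expression also bounds $\|y-u\|^2$, since $y$ lies between $x$ and $p$. Convexity of $\|\cdot\|^2$, together with (1) and (a), now gives

$$
\begin{aligned}
\|z_n-u\|^2&\le(1-\alpha-\beta)\|x-u\|^2+\alpha\|y-u\|^2+\beta(1+\gamma)\|t-u\|^2+\beta c\\
&\le\|x-u\|^2+d\|Ay\|+\vartheta+\big[\alpha+2\beta(1-\delta)(1+\gamma)\big]\|g\|^2-\beta(1-\kappa)\rho .
\end{aligned}
$$

The term containing $\|g\|^2$ is at most $w\|Ax\|^2+v\|Ay\|^2$, since $\|g\|^2$ is bounded by each of

$$b^2\mu\|Ax\|^2+b^2(1-\mu)\|Ay\|^2\qquad\text{and}\qquad 2b^2\mu^2\|Ax\|^2+2b^2(1-\mu)^2\|Ay\|^2 .$$

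This proves (b).

**Step 3.** *The iteration is well defined, $F\subset Q_n$ for all $n$, the sequence $\|x_n-x_0\|$ increases to a finite limit $\ell$, and $x_{n+1}-x_n\to0$.*

We have $F\subset C=Q_0$. Suppose that $x_n\in C$ is defined and $F\subset Q_n$. Step 1 defines $y_n$, and hence $z_n$ and $C_n$, and (b) gives $F\subset C_n$. The inequalities defining $C_n$ and $Q_n$ are affine in $z$ once $\|z\|^2$ is cancelled. So $C_n\cap Q_n$ is nonempty, closed and convex, and $x_{n+1}$ is defined. By (2), $F\subset C_n\cap Q_n\subset Q_{n+1}$, which completes the induction.

The inequality defining $Q_n$ can be written as

$$\|z-x_n\|^2\le\|z-x_0\|^2-\|x_n-x_0\|^2,\qquad\forall z\in Q_n. \tag{5}$$

Taking $z\in F$ shows that $\|x_n-x_0\|$ is bounded. Taking $z=x_{n+1}$ shows that it is nondecreasing, and then that $x_{n+1}-x_n\to0$.

**Step 4.** *With $s_n=S^nt_n$, the differences $z_n-x_n$, $\ y_n-x_n$, $\ t_n-x_n$ and $s_n-x_n$ tend to $0$.*

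The sequences $\{x_n\}$, $\{Ax_n\}$ and $\{\Delta_n\}$ are bounded. By Step 1, so are $\{y_n\}$, $\{Ay_n\}$ and $\{g_n\}$. Hence $\varepsilon_n\to0$. Since $x_{n+1}\in C_n$ and $x_{n+1}-x_n\to0$, it follows that $z_n-x_n\to0$.

Now (b) and $\liminf_n\beta_n>0$ give $\rho_n\to0$, so $y_n-x_n\to0$ and $t_n-x_n\to0$. The remaining limit follows from

$$\beta_n(s_n-x_n)=(z_n-x_n)-\alpha_n(y_n-x_n).$$

**Step 5.** *Every weak cluster point $q$ of $\{x_n\}$ belongs to $F$.*

Let $x_{n_j}\to q$ weakly. Then $q\in C$, and $y_{n_j}\to q$ weakly. For $u\in C$, (a) and Step 4 give

$$2\lambda_n\langle Au,y_n-u\rangle\le\|x_n-u\|^2-\|t_n-u\|^2+2(1-\delta_n)\|g_n\|^2\longrightarrow0 .$$

As $\lambda_n\ge a>0$, we obtain $\langle Au,u-q\rangle\ge0$ for all $u\in C$. Replace $u$ by $q+\tau(u-q)$, divide by $\tau\in(0,1]$, and let $\tau\to0$. This gives $q\in VI(C,A)$.

Next fix $m\ge1$. By Steps 3 and 4, $t_n-t_{n+m}\to0$ as $n\to\infty$. Applying (1) to the power $n+m$, we get

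$$\|S^ms_n-s_{n+m}\|^2=\|S^{n+m}t_n-S^{n+m}t_{n+m}\|^2\le(1+\gamma_{n+m})\|t_n-t_{n+m}\|^2+c_{n+m}\longrightarrow0 .$$

Since $s_{n+m}-x_n\to0$, this shows that $S^ms_n-x_n\to0$. Applying (1) to the power $m$, and using $s_n-x_n\to0$, we get

$$\|x_n-S^mq\|^2=\|S^ms_n-S^mq\|^2+o(1)\le(1+\gamma_m)\|x_n-q\|^2+c_m+o(1).$$

Along $n=n_j$, the left side equals $\|x_n-q\|^2+\|q-S^mq\|^2+o(1)$, by weak convergence. Therefore

$$\|q-S^mq\|^2\le\gamma_m\sup_n\|x_n-q\|^2+c_m .$$

Letting $m\to\infty$ gives $S^mq\to q$. By continuity, $Sq=\lim_mS^{m+1}q=q$.

**Step 6.** *The three sequences converge strongly to $P_Fx_0$.*

The bounded sequence $\{x_n\}$ has a weak cluster point $q$, and $\|q-x_0\|\le\ell$ by weak lower semicontinuity of the norm. By Steps 5 and 3, $q\in F\subset Q_n$ for every $n$. So (5) yields

$$\|q-x_n\|^2\le\ell^2-\|x_n-x_0\|^2\longrightarrow0 .$$

By Step 4, $y_n\to q$ and $z_n\to q$ as well. Passing to the limit in (5), we find

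$$\|u-q\|^2\le\|u-x_0\|^2-\|q-x_0\|^2,\qquad\forall u\in F.$$

Thus $q$ is the unique point of $F$ nearest to $x_0$. $\square$

The choice $\alpha_n=0$ and $\beta_n=\delta_n=1$ gives the following form of [12, Corollary 2] for continuous $S$.

**Corollary 2.** *Let $A$, $S$, $F$, $\mu$ and $\{\lambda_n\}$ satisfy the hypotheses of Theorem 1. Starting from $x_0\in C$, define*

$$
\begin{cases}
y_n=P_C(x_n-\lambda_n\mu Ax_n-\lambda_n(1-\mu)Ay_n),\\
z_n=S^nP_C(x_n-\lambda_nAy_n),\\
C_n=\{z\in C:\|z_n-z\|^2\le\|x_n-z\|^2+\gamma_n\Delta_n^2+c_n\},
\end{cases}
$$

*with $\Delta_n$, $Q_n$ and $x_{n+1}$ as in Theorem 1. Then $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ are well defined and converge strongly to $P_Fx_0$.*

**Remark 3.** The proof also shows that $F$ is closed and convex. Indeed, start the iteration at a point $x_0$ of the closed convex hull of $F$. Each $Q_n$ is closed and convex and contains $F$, so $x_0\in Q_n$. Then (5) gives $x_n=x_0$ for all $n$, and hence $x_0=q\in F$.

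**Remark 4.** Continuity is strictly weaker than uniform continuity in this setting. On $\mathbb R^2$, the continuous mapping $S(\xi,\eta)=(0,\sin\xi^2)$ has $S^2=0$ and $F(S)=\{0\}$. It satisfies (1) with $\gamma_n=0$, $c_1=4$ and $c_n=0$ otherwise, but it is not uniformly continuous.

Continuity cannot simply be omitted. On $C=[0,2]$, take $A=0$ and set $Sx=x$ for $x<1$, $\ S1=2$, and $Sx=(1+x)/2$ for $x>1$. Then $0\le S^nx-\min\{x,1\}\le2^{1-n}$, so (1) holds with $\gamma_n=0$ and $c_n=5\cdot2^{1-n}$. However, $F=[0,1)$ has no point nearest to $x_0=2$.
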